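\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{conditionM}{Condition M}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\bm x}
\newcommand{\w}{\bm w}
\newcommand{\bb}{\bm\beta}

\title{Existence and rigidity of probabilistic index models\\ for hierarchical survival outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic index models for prioritized composite outcomes let their coefficients change with the restriction time in order to avoid a proportionality assumption. We study when such models can be true. Our main result is that, for finite-state event histories, the logit and probit models imply proportionality. If either model holds on an interval of restriction times and one continuous covariate has an effect, then every covariate contrast is constant on that interval. This holds for any number of components, for observed or latent Markov states, and for arbitrary dependence of the intensities on covariates. Win ratio regression has the same property, apart from an algebraic exception. The identity link does not: a Markov illness--death model attains every sufficiently small smooth path of net benefit coefficients. For unrestricted event histories we give explicit lower bounds on lack of fit. Small coefficient paths are then attainable under all three links, whereas large logit and probit effects remain impossible. At a single restriction time, the copula models with Cox margins used for conditional tie weighting contradict the regression model unless no continuous covariate affects any component. We give an explicit joint model that satisfies the logit model and attains the largest possible tie probability.
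\end{abstract}

\noindent\textbf{Keywords:} Composite endpoints, model compatibility, multistate models, net benefit, probabilistic index model, win odds

\section{Introduction}

Clinical trials often rank a fatal event above one or more nonfatal events and compare participants in pairs. The comparisons are summarized by the win ratio \citep{Pocock2012}, the win odds \citep{Song2023}, or the net benefit \citep{Buyse2010}. Each depends on how long the pair is followed, so a restriction time belongs in the estimand \citep{Mao2024}. Regression models treat this time in two ways. The proportional win-fractions model of \citet{Mao2021} assumes that the conditional win ratio does not depend on it. \citet{Fang2026} instead specify a probabilistic index model \citep[PIM;][]{Thas2012} at each restriction time, with a logit, probit, or identity link. They present freedom from proportionality as an advantage of this formulation and report the coefficients as curves.

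Estimation has received most of the attention. \citet{Vermeulen2023} studied semiparametric efficiency for the PIM, and \citet{FangLi2026} and \citet{Fang2026} recovered information from censored pairs through a copula model for the event times. Less is known about the distributions that satisfy these regressions. For a continuous outcome without restriction, linear transformation models give examples \citep{Thas2012,DeNeve2019}, but those examples have no ties. For restricted outcomes, Lehmann models give a constant win ratio \citep{Oakes2016,Mao2021}. \citet{LiWang2026} noted that a copula model with Cox margins need not give a log-linear or proportional win ratio. To our knowledge, it has not been determined whether a restricted PIM can hold with coefficients that vary over time, or whether it can hold together with the joint model used to fit it.

In this paper, we answer both questions. Theorem \ref{thm:rigid} shows that logit and probit coefficients cannot vary with the restriction time when a continuous covariate has an effect and the histories follow a finite-state Markov process. For these processes, dropping proportionality does not enlarge the model. Theorems \ref{thm:add} and \ref{thm:freeze} give quantitative restrictions that apply to every event process. Theorem \ref{thm:exist} constructs distributions with varying coefficients, and shows that Theorem \ref{thm:rigid} fails both for the identity link and without the finite-state condition. Theorem \ref{thm:copula} and Proposition \ref{prop:law} concern a single restriction time. We then describe what the results mean for the HF-ACTION analysis of \citet{Fang2026}.

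\section{Regression models for hierarchical comparisons}

Let $T_0=D$ be the death time and let $T_1,\ldots,T_Q$ be nonfatal event times in decreasing order of priority, with $T_q=\infty$ if event $q$ does not precede death. A \emph{law} is a family of distributions of these times indexed by a covariate value $\x\in\mathcal X\subset\R^p$. We assume $P(T_q=t\mid\x)=0$ for every finite $t\ge0$. All results concern the full data, so no censoring assumption is needed.

The \emph{level} of an individual at time $L$ is $\ell(L)=\min\{q:T_q\le L\}$, with $\ell(L)=Q+1$ if no event has occurred. Of two independent individuals, the one with the larger level wins. At a common level $q\le Q$ the later $T_q$ wins, and two individuals at level $Q+1$ are tied. This is almost surely the rule of \citet{Fang2026}. The result of a comparison can change with $L$ only when one of the two levels drops.

Write $a_L(\x)=P\{\ell(L)=Q+1\mid\x\}$ for the event-free probability, and put $S_{qL}(v\mid\x)=P(T_r>L\text{ for all }r<q,\ T_q>v\mid\x)$. The probability of a win plus one half the probability of a tie is
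\begin{equation}
H_L(\x,\x')=-\sum_{q=0}^Q\int_0^LS_{qL}(v\mid\x)\,dS_{qL}(v\mid\x')+\tfrac12a_L(\x)a_L(\x'),
\label{eq:H}
\end{equation}
and the net benefit is $N_L=2H_L-1$. The PIM holds at $L$ if, for all $\x,\x'\in\mathcal X$,
\begin{equation}
H_L(\x,\x')=G\{\bb_L^\top(\x-\x')\}.
\label{eq:pim}
\end{equation}
The inverse link $G$ is continuous and strictly increasing, and $\nu=2G-1$ is odd. The logit, probit, and identity links have $\nu(u)=\tanh(u/2)$, $2\Phi(u)-1$, and $u$. The first gives win odds regression and the last gives net benefit regression.

We also consider the model in which $a_L<1$ and the conditional win ratio is $\exp\{\bb_L^\top(\x-\x')\}$. Equivalently,
\begin{equation}
N_L(\x,\x')=\{1-a_L(\x)a_L(\x')\}\tanh\{\bb_L^\top(\x-\x')/2\}.
\label{eq:wr}
\end{equation}
With constant $\bb_L$, this is the model of \citet{Mao2021}.

We say that there is a \emph{continuous covariate} if $\x=(z,\w)$ and $\mathcal X=\mathcal Z\times\mathcal W$, where $\mathcal Z$ is an interval of positive length. The interval may be arbitrarily short, and $\w$ may contain treatment and any other covariates. The coefficient of $z$ is denoted by $b_L$.

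\section{Proportionality as a consequence of the model}

Fix an interval $J=[L_0,L_1]$ of restriction times. The following condition places no restriction on the history before $L_0$.

\begin{conditionM}
There are finitely many states $r=1,\ldots,m$ with levels $\ell_r$, and for each $\x$ a process $\xi(t)$ on these states with $\ell(t)=\ell_{\xi(t)}$ for $t\in J$. Given its own past and the past event history, $\xi$ evolves as a Markov chain with intensity matrix $\bm A_{\x}(t)$, which has no transitions that raise the level. For each $\x$, this matrix is bounded, and it is infinitely differentiable in $t$ outside a finite set of knots common to all $\x$.
\end{conditionM}

The states need not be observed. Condition M therefore covers time-inhomogeneous multistate models, finite latent class and discrete frailty models, and phase-type sojourn times. The intensities may depend on $\x$ in any way, even discontinuously.

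\begin{theorem}
\label{thm:rigid}
Assume Condition M, and suppose that there is a continuous covariate with $b_L\ne0$ for some $L\in J$. Suppose that one of the following holds for every $L\in J$.
\begin{enumerate}
\item[(a)] Model \eqref{eq:pim} with the logit link.
\item[(b)] Model \eqref{eq:pim} with the probit link.
\item[(c)] Model \eqref{eq:wr}, where for each $\w$ and each $L$ with $b_L\ne0$, no nonzero polynomial in $z$, $e^{b_Lz}$, and $a_L(z,\w)$ vanishes on all of $\mathcal Z$.
\end{enumerate}
Then $\bb_L^\top(\x-\x')$ is constant in $L\in J$ for all $\x,\x'\in\mathcal X$.
\end{theorem}

The proof is given in Appendix \ref{app:rigid}. The conclusion includes the treatment coefficient. Moreover, $N_L\to0$ as $L\to0$. Hence, under Condition M on $[0,\tau]$, a logit or probit PIM can hold for all $L\in(0,\tau]$ only if $b_L$ is identically zero.

The extra hypothesis in (c) is satisfied when the time to first event follows a Cox model in which $z$ has an effect. Indeed, a polynomial identity would extend analytically to all real $z$, and it would be contradicted by the doubly exponential decay of $a_L$. Constant nonzero coefficients do occur. Independent components with a common hazard ratio give an example for (c), and Proposition \ref{prop:law} gives one for (a).

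The reason for the theorem is that the two individuals evolve independently. Under Condition M, all time derivatives of $N_L(\x,\x')$ are combinations of finitely many fixed kernels, with multipliers that are finite sums of products $f(\x)g(\x')$. A moving logit coefficient produces poles of unbounded order, which no such representation permits. A moving probit coefficient produces infinitely many independent translates of the error function.

\section{General event histories}

\subsection{Lower bounds on lack of fit}

We now drop Condition M. For a coefficient path on an interval $J$, define
\[
\delta=\sup_{L\in J}\ \sup_{\x,\x'\in\mathcal X}\left|H_L(\x,\x')-G\{\bb_L^\top(\x-\x')\}\right|.
\]
Let $\rho$ be the supremum, over the same arguments, of the probability that the hierarchy reverses the comparison based on time to first event. The first bound needs no continuous covariate.

\begin{theorem}
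\label{thm:add}
Let $J=(0,\tau]$, and suppose that $\mathcal X$ contains $\x$, $\x+\bm u$, $\x+\bm v$, and $\x+\bm u+\bm v$. For $L\in J$, put $\alpha=\bb_L^\top\bm u$, $\gamma=\bb_L^\top\bm v$, and $\bar a=\{a_L(\x)+a_L(\x+\bm u+\bm v)\}/2$. If $\bar a>0$, then for every law and link,
\begin{equation}
|\nu(\alpha)+\nu(\gamma)-\nu(\alpha+\gamma)|\le2(\delta+\rho)\{7+8\log(1/\bar a)\}.
\label{eq:add}
\end{equation}
\end{theorem}

For a single endpoint $\rho=0$, so a correct model makes the left side zero. Under the logit and probit links, $\nu$ is strictly concave on $[0,\infty)$. Labelling the four points so that $\alpha,\gamma\ge0$ then gives $\alpha\gamma=0$. Thus, if either model holds for a single endpoint at all restriction times, treatment and a binary covariate cannot both have an effect at a time with $\bar a>0$.

Taking $\bm u=\bm v$, as for three equally spaced doses, gives $\nu(2\alpha)=2\nu(\alpha)$ along a continuous path of values $\alpha$ starting at zero. If $\nu$ is differentiable at zero, repeated halving shows that it is linear on this range. In this sense the identity link is the only link available for a single endpoint.

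The second bound shows that a strong prognostic covariate makes contrasts nearly constant, however often reversals occur.

\begin{theorem}
\label{thm:freeze}
Let $G$ take values in $(0,1)$, let $\bb_L$ be continuous on $J=[L_0,L_1]$, and put $n=8(Q+1)$. Suppose that $\x_k$ and $\x_k+\bm v$ belong to $\mathcal X$ for $k=1,\ldots,n$, and that $|\bb_L^\top(\x_k-\x_j)|\ge h$ for $j\ne k$ and $L\in J$. Then, for every law,
\begin{equation}
|G(\bb_{L_1}^\top\bm v)-G(\bb_{L_0}^\top\bm v)|\le(Q+1)\{16G(-h)+28\delta\}.
\label{eq:freeze}
\end{equation}
In particular, suppose that \eqref{eq:pim} holds for all $L\in(0,\tau]$ with a continuous covariate ranging over $[0,1]$. Then
\begin{equation}
|b_L|\le
\begin{cases}
32(Q+1)\log\{160(Q+1)\},&\text{logit link},\\
32(Q+1)[2\log\{160(Q+1)\}]^{1/2},&\text{probit link}.
\end{cases}
\label{eq:ceiling}
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{app:bounds}. The constants have not been optimized.

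\subsection{Attainable coefficient paths}

The preceding results might suggest that no law satisfies a logit or probit PIM with a varying coefficient on a continuous covariate. The next theorem shows otherwise. Dots denote derivatives in $L$.

\begin{theorem}
\label{thm:exist}
Let $G$ be real analytic near zero with $G'(0)>0$. There is a constant $\kappa_0>0$, depending only on $G$, with the following property. Let $\bb_L$ be twice continuously differentiable on $[0,\tau]$, with $\bb_0=\bm0$ and
\[
\kappa=\sup_{\x\in\mathcal X,\ L\le\tau}\left(\tau|\dot\bb_L^\top\x|+\tau^2|\ddot\bb_L^\top\x|\right)\le\kappa_0.
\]
Then some law with $Q=1$ and bounded positive transition intensities satisfies \eqref{eq:pim} for all $L\in(0,\tau]$. For the identity link, the law can be taken to be a Markov illness--death model, which satisfies Condition M if $\bb_L$ is infinitely differentiable.
\end{theorem}

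The construction is explicit and is given in Appendix \ref{app:exist}. The coefficients may change sign and direction. For the nonlinear links, the death intensity depends on the time of the earlier nonfatal event. By Theorem \ref{thm:rigid}, no finite number of states can carry this dependence under the logit or probit link when a continuous covariate has an effect.

\section{Joint models at one restriction time}

Conditional tie weighting \citep{Fang2026} supplements \eqref{eq:pim} with a joint model. Its principal specification generates the event times from the survival function
\begin{equation}
\mathcal C_\theta\left[\exp\{-\Lambda_{00}(t_0)e^{\bm\gamma_0^\top\x}\},\ldots,\exp\{-\Lambda_{0Q}(t_Q)e^{\bm\gamma_Q^\top\x}\}\right]
\label{eq:copula}
\end{equation}
and discards nonfatal events after death. The baseline cumulative hazards are continuous and finite on $[0,L]$ and otherwise unspecified.

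\begin{theorem}
\label{thm:copula}
Suppose that \eqref{eq:copula} holds with a Gumbel, Clayton, or Frank copula. Suppose that \eqref{eq:pim} holds at one time $L$, with the same covariates and with the logit, probit, or identity link. Then any continuous covariate has coefficient zero in $\bb_L$, and also in every $\bm\gamma_q$ for which $\Lambda_{0q}(L)>0$.
\end{theorem}

Here the Clayton parameter is positive, as in \citet{Fang2026}. The two models can therefore be correct together only under a null hypothesis. This resembles the g-null paradox of \citet{RobinsWasserman1997}. As in binary regression for relative risks \citep{Richardson2017}, a remedy is to build the nuisance model around the effect measure.

\begin{proposition}
\label{prop:law}
Put $\eta^*=\sup_{\x\in\mathcal X}\bb_L^\top\x$.
\begin{enumerate}
\item[(a)] Every law satisfying \eqref{eq:pim} has $a_L(\x)\le2G(\bb_L^\top\x-\eta^*)$. For the logit and probit links, ties are thus impossible if $\eta^*=\infty$.
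\item[(b)] Let $\eta^*<\infty$, $\lambda=\exp(\eta^*-\bb_L^\top\x)$, and $c\in(0,1]$. Let $\Lambda_0,\ldots,\Lambda_{Q-1}$ be continuous finite cumulative hazards on $[0,L]$. Given no event of higher priority by $L$, let $T_q$ have survival function $\exp\{-\lambda\Lambda_q(v)\}$ on $[0,L]$ for $q<Q$, and let $T_Q$ have survival function
\[
\frac{2c}{\lambda+c}+\frac{\lambda-c}{\lambda+c}\left(1-\frac vL\right)^{\lambda}.
\]
Then \eqref{eq:pim} holds at $L$ with the logit link. If $c=1$ and every $\Lambda_q$ is zero, equality holds in (a) for all $\x$.
\end{enumerate}
\end{proposition}

The proofs are given in Appendix \ref{app:one}. Part (b) allows any effect size and any $Q$. It leaves free the lower-priority events of individuals who have a higher-priority event, and for $Q\ge1$ death follows a Cox model. Suppose that only deaths occur after $L$, with hazard proportional to $\lambda$ whatever the history. The same proof then shows that the model continues to hold with the same coefficient, which gives the example for Theorem \ref{thm:rigid}(a).

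\section{Implications for the HF-ACTION analysis}

\citet{Fang2026} fitted \eqref{eq:pim} at restriction times between $0.95$ and $3.86$ years. Their covariates included age and exercise test duration, and the same covariates entered a Gumbel model of the form \eqref{eq:copula}. At the last time, the reported win odds were $1.11$ per minute of exercise, with interval $(1.09,1.13)$.

If exercise duration has an effect, Theorem \ref{thm:copula} shows that at most one of the two models is correct. Consistency of conditional tie weighting is proved under the joint model, so the coefficient it then estimates is the population root of a misspecified PIM. The asymptotic theory of \citet{Fang2026} allows for this root and is not contradicted. What is lost is the exact interpretation as a conditional log win odds.

Theorem \ref{thm:rigid} applies to the logit and probit curves. If the population curves are not flat, either the PIM fails at some times in the interval or the histories have no representation satisfying Condition M. Proposition \ref{prop:law}(a) also supplies a direct check. With win odds of $1.11$ per minute, a patient who exercises twenty minutes less than an otherwise identical patient must have event-free probability at most $2/(1+1.11^{20})\approx0.22$.

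\section{Discussion}

The win odds and the net benefit are transformations of each other in a two-sample comparison, but they behave differently as regression scales. Net benefit coefficients can follow any small smooth path in an ordinary illness--death model. Once a continuous covariate matters, win odds coefficients cannot move in any finite-state model, and the same is true of the probit scale. An analysis that aims to describe conditional effects across restriction times therefore has a structural reason to use the identity link. Logit and probit curves remain meaningful as summaries from a working model, although such summaries generally depend on the covariate distribution.

Theorems \ref{thm:rigid} and \ref{thm:copula} concern exact specification and do not say that the approximation is poor. Theorems \ref{thm:add} and \ref{thm:freeze} bound the error, but only when reversals are rare or prognostic effects are strong. We have not located the boundary between the paths attained in Theorem \ref{thm:exist} and those excluded by \eqref{eq:ceiling}. We also do not know whether the algebraic exception in Theorem \ref{thm:rigid}(c) can be removed.

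\appendix
\renewcommand{\thesection}{A\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Overview of the appendix}

Section \ref{app:rigid} proves Theorem \ref{thm:rigid}, Section \ref{app:bounds} proves the two bounds on lack of fit, and Section \ref{app:exist} constructs the laws in Theorem \ref{thm:exist}. Section \ref{app:one} treats a single restriction time. For continuous functions of bounded variation, we use the antisymmetric bilinear form
\[
[f,g]_L=\int_0^L(g\,df-f\,dg).
\]
By \eqref{eq:H}, $N_L(\x,\x')=\sum_{q}[S_{qL}(\cdot\mid\x),S_{qL}(\cdot\mid\x')]_L$.

\section{Finite-state event histories}
\label{app:rigid}

Fix $\w,\w'\in\mathcal W$ and write $\x=(z,\w)$ and $\x'=(y,\w')$. The linear predictor at time $t$ is
\[
\eta_t=b_t(z-y)+c_t,
\]
where $c_t$ is the contrast between $\w$ and $\w'$. Under Condition M, $N_t$ and $a_t$ are continuous in $t$ and smooth outside the knots. Inverting the model shows that $b_t$ and $c_t$ have the same properties.

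It suffices to prove that $\dot b_{t_0}=\dot c_{t_0}=0$ at each interior point $t_0\in J$ that is not a knot and has $b_{t_0}\ne0$. The continuous function $b_t$ is then locally constant wherever it is nonzero. It is therefore a nonzero constant on $J$, and $c_t$ is constant as well.

Fix such a $t_0$, and write $b$, $c$, and $\eta$ for the values at $t_0$. We assume that $\dot\eta=\dot b_{t_0}(z-y)+\dot c_{t_0}$ is a nonzero polynomial and derive a contradiction.

\subsection{Forward equation for a comparison}

Call a function on $\mathcal Z\times\mathcal Z$ \emph{separable} if it is a finite sum of products $f(z)g(y)$.

\begin{lemma}
\label{lem:forward}
For $t$ near $t_0$,
\begin{equation}
N_t(\x,\x')=\sum_{r,s=1}^mW_{rs}(z,y)\,\psi_r(z,t)\,\widetilde\psi_s(y,t)+Z_t(z,y).
\label{eq:rep}
\end{equation}
The $W_{rs}$ do not depend on $t$, the other functions are smooth in $t$, and $\psi_r=\widetilde\psi_s=1$ at $t_0$. Every $t$-derivative of $Z_t$ at $t_0$, including that of order zero, is separable.
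\end{lemma}

\begin{proof}
Code a win, tie, and loss at time $t$ as $1$, $0$, and $-1$. Let $W_{rs}(t)$ be the expectation of this code on the event that the two states are $r$ and $s$, so that $N_t=\bm1^\top\bm W(t)\bm1$. The two chains almost surely never jump together. A jump within a level leaves the code unchanged. Suppose that the first individual drops a level into state $r$ while the second is in state $s$. Its event is the more recent one, so the code becomes $\sigma_{rs}=1$ if $\ell_r\ge\ell_s$ and $\sigma_{rs}=-1$ otherwise. The two states and the code therefore form a Markov chain.

Let $\bm M_{\x}$ be $\bm A_{\x}$ with the entries between different levels set to zero. Let $p_{\x r}(t)$ be the probability of state $r$, and put $e_{\x r}=\sum_{u:\ell_u>\ell_r}p_{\x u}(\bm A_{\x})_{ur}$. The forward equation gives
\[
\dot{\bm W}=\bm M_{\x}^\top\bm W+\bm W\bm M_{\x'}+\bm F,\qquad
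F_{rs}=\sigma_{rs}e_{\x r}p_{\x's}-\sigma_{sr}p_{\x r}e_{\x's}.
\]
Let $\dot{\bm\Psi}_{\x}=\bm\Psi_{\x}\bm M_{\x}$ with $\bm\Psi_{\x}(t_0)=\bm I$. Then
\[
\bm W(t)=\bm\Psi_{\x}(t)^\top\left\{\bm W(t_0)+\int_{t_0}^t\bm\Psi_{\x}^{-\top}\bm F\bm\Psi_{\x'}^{-1}\,du\right\}\bm\Psi_{\x'}(t).
\]
Take $W_{rs}=W_{rs}(t_0)$, $\bm\psi=\bm\Psi_{\x}\bm1$, and $\widetilde{\bm\psi}=\bm\Psi_{\x'}\bm1$, and let $Z_t$ be the contribution of the integral. The integral vanishes at $t_0$. Each entry of its integrand is a finite sum of products $f(z,u)g(y,u)$ with factors smooth in $u$. The product rule gives the last assertion.
\end{proof}

\subsection{A field of kernels}

Since no regularity in the covariates is assumed, we use ultrafilters to be able to divide by nonzero kernels. Let $\mathcal U$ and $\mathcal U'$ be ultrafilters on $\mathcal Z$, chosen below. Real functions of $z$, identified when they agree on a set in $\mathcal U$, form a field $K$. Define $K'$ from functions of $y$ and $\mathcal U'$ in the same way. Identify a function $f(z,y)$ with zero if $\{y:f(\cdot,y)=0\text{ in }K\}\in\mathcal U'$. The quotient is a field $\mathbb F$ containing $K$ and $K'$.

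Let $\mathcal R\subset\mathbb F$ be the image of the separable functions, and let $\mathbb E\subset\mathbb F$ be its field of fractions. Multiplication identifies $K\otimes_{\R}K'$ with $\mathcal R$. Indeed, suppose that $\sum_if_i(z)g_i(y)=0$ in $\mathbb F$ with the $f_i\in K$ linearly independent over $\R$. Then all $g_i(y)$ vanish for $y$ in a set of $\mathcal U'$.

For any $\mathbb E$-linear map $\pi:\mathbb F\to\mathbb E$, the finitely many $\pi(W_{rs})$ have a common denominator. Thus there is a $d$ with
\begin{equation}
0\ne d\in\mathcal R,\qquad d\,\pi(W_{rs})\in\mathcal R\quad\text{for all }r,s.
\label{eq:den}
\end{equation}

\subsection{Logit link and win ratio}

Put $\lambda=e^{bz}$, $\mu=e^{by-c}$, $a=a_{t_0}(\x)$, and $a'=a_{t_0}(\x')$. We give the argument for part (c). Part (a) follows by deleting $a$ and $a'$ from the lists of variables and replacing $1-aa'$ by $1$, because $z$ and $e^{bz}$ satisfy no polynomial identity on an interval.

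The sets $\{z:P(z,\lambda,a)\ne0\}$, for nonzero polynomials $P$, are nonempty and closed under finite intersections. Choose $\mathcal U$ to contain them all, so that $z,\lambda,a$ are algebraically independent in $K$. Choose $\mathcal U'$ likewise for $y,\mu,a'$.

The ring $\mathcal R_0=\R(z,\lambda,a)\otimes_{\R}\R(y,\mu,a')$ is obtained from a polynomial ring by inverting all nonzero products $P(z,\lambda,a)\widetilde P(y,\mu,a')$. The irreducible polynomial $p=\lambda+\mu$ divides no such product. It is therefore a prime of the unique factorization domain $\mathcal R_0$. Products of bases of $K$ and $K'$ over the two rational function fields make $\mathcal R$ a free $\mathcal R_0$-module. Taking coordinates gives two facts.
\begin{enumerate}
\item[(i)] Every nonzero $d\in\mathcal R$ equals $p^jd_1$ for some $j\ge0$ and $d_1\in\mathcal R\setminus p\mathcal R$.
\item[(ii)] If $d_1\in\mathcal R\setminus p\mathcal R$ and $h\in\mathcal R_0\setminus p\mathcal R_0$, then $d_1h\notin p\mathcal R$.
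\end{enumerate}

Let $N^{(k)}$ be the $k$th derivative of $N_t$ at $t_0$. The function $\sigma_t=1/(1+e^{\eta_t})$ satisfies $\tanh(\eta_t/2)=1-2\sigma_t$, $\dot\sigma_t=\dot\eta_t(\sigma_t^2-\sigma_t)$, and $\sigma_{t_0}=\mu/p$. By induction, $N^{(k)}$ is a polynomial in $\mu/p$ with separable coefficients and leading term $-2\,k!\,(1-aa')\dot\eta^k(\mu/p)^{k+1}$. Hence
\[
N^{(k)}=\frac{h_k+pr_k}{p^{k+1}},\qquad h_k=-2\,k!\,(1-aa')\,\dot\eta^k\mu^{k+1},
\]
with $r_k\in\mathcal R$ and $h_k\in\mathcal R_0\setminus p\mathcal R_0$. In particular, $N^{(k)}\in\mathbb E$.

Choose $\pi$ with $\pi(1)=1$, so that $\pi$ fixes $\mathbb E$. Differentiate \eqref{eq:rep} $k$ times at $t_0$, apply $\pi$, and use \eqref{eq:den}. This gives $dN^{(k)}\in\mathcal R$ for every $k$, with the same $d$. Write $d=p^jd_1$ as in (i) and take $k=j$. Then $d_1h_j\in p\mathcal R$, contradicting (ii). This proves (a) and (c).

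\subsection{Probit link}

Let both ultrafilters contain every subset of $\mathcal Z$ with countable complement. Their members are then uncountable, and nonzero analytic functions are nonzero in $K$ and $K'$. Let $\phi=\Phi'$.

\paragraph{The normal density is not a ratio of separable functions.}
The kernel $\phi(\eta)$ is $e^{b^2zy}$ times a positive function of $z$ and a positive function of $y$. Suppose that $C_1e^{b^2zy}=C_2$ in $\mathbb F$, with $C_1,C_2$ separable and $C_1\ne0$. For uncountably many $y$, the function $e^{b^2yz}$ then lies in the subfield of $K$ generated over $\R$ by the finitely many $z$-factors of $C_1$ and $C_2$. Among these values is an infinite sequence $y_1,y_2,\ldots$ that is linearly independent over the rationals. Distinct monomials in the $e^{b^2y_jz}$ are exponentials with distinct rates, so these functions are algebraically independent in $K$. This is impossible in a finitely generated field extension. Hence $\phi(\eta)\notin\mathbb E$, and we may choose $\pi$ with $\pi(1)=0$ and $\pi\{2\phi(\eta)\}=1$.

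\paragraph{The forward equation gives a linear dependence.}
Replace smooth functions of $t$ by their formal Taylor series in $\varepsilon=t-t_0$; convergence is not needed. Write $b_t=b+B$ and $c_t=c+C$, where $B,C\in\varepsilon\R[[\varepsilon]]$ are not both zero. The model gives $N_t-N_{t_0}=2\phi(\eta)I$, where
\[
I=\frac{\Phi(\eta_t)-\Phi(\eta)}{\phi(\eta)}=\int_0^{B(z-y)+C}e^{-\eta u-u^2/2}\,du\ \in\ \R[z,y][[\varepsilon]].
\]
Applying $\pi$ to each Taylor coefficient of \eqref{eq:rep} gives $I=\sum_{r,s}\pi(W_{rs})(\psi_r\widetilde\psi_s-1)$. By \eqref{eq:den}, there is a finite $n$ such that
\[
dI=\sum_{i=1}^nf_ig_i,\qquad f_i\in K[[\varepsilon]],\quad g_i\in K'[[\varepsilon]].
\]
Choose an $\R(z)$-linear map $K\to\R(z)$ and an $\R(y)$-linear map $K'\to\R(y)$ whose tensor product does not annihilate $d$. This tensor product is $\R[z,y]$-linear. Applying it to each coefficient, we may assume that $d$ is a nonzero rational function, $f_i\in\R(z)[[\varepsilon]]$, and $g_i\in\R(y)[[\varepsilon]]$.

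All but countably many real numbers can now be substituted for $y$ without meeting a pole or making $d$ vanish identically in $z$. Denote the resulting series by $I_y$. They lie in the field $\R(z)((\varepsilon))$, on which $\partial_z$ acts coefficientwise with field of constants $\mathbb K=\R((\varepsilon))$. Each $d(z,y)I_y$ is in the $\mathbb K$-span of $f_1,\ldots,f_n$. Thus there are distinct $y_1,\ldots,y_{n+1}$ for which the $I_{y_j}$ are linearly dependent over $\mathbb K(z)$.

\paragraph{No such dependence exists.}
The argument follows the classical proof that the error function is not elementary; see \citet{Rosenlicht1972}. Write $\eta_y=b(z-y)+c$. Direct differentiation gives
\begin{equation}
(\partial_z-b\eta_y)I_y=(b+B)e^{P_y}-b,\qquad P_y=-\tfrac12\left[\{\eta_y+B(z-y)+C\}^2-\eta_y^2\right].
\label{eq:ode}
\end{equation}
The polynomial $P_y$ is not constant in $z$. If $B\ne0$, its quadratic coefficient is $-B(2b+B)/2$. If $B=0$, its linear coefficient is $-bC$.

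We use the following fact, obtained by comparing degrees. If $h\in\mathbb K[z]$ is nonzero, then
\begin{equation}
\partial_zf+hf=0\ \text{ with }f\in\mathbb K(z)\quad\text{implies}\quad f=0.
\label{eq:hom}
\end{equation}
Let $\mathcal H$ be the $\mathbb K(z)$-span of the series $e^P$, where $P$ ranges over polynomials in $z$ with coefficients in $\varepsilon\R[[\varepsilon]]$ and zero constant term. This space is closed under $\partial_z$ and contains the right side of \eqref{eq:ode}. The $e^P$ are linearly independent. To see this, normalize a shortest relation so that some $e^{P_1}$ has coefficient one, and apply $\partial_z-\partial_zP_1$. The result is a shorter relation, so its coefficients vanish. By \eqref{eq:hom}, all the other original coefficients are then zero, which is impossible.

Now take a shortest nontrivial combination $\sum_jf_jI_{y_j}$ that belongs to $\mathcal H$, with $f_j\in\mathbb K(z)$. One exists by the dependence found above. Relabel and normalize so that $f_1=1$. Applying $\partial_z-b\eta_{y_1}$ and using \eqref{eq:ode} gives
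\[
\sum_{j\ge2}\{\partial_zf_j+b^2(y_1-y_j)f_j\}I_{y_j}\in\mathcal H.
\]
By minimality each coefficient is zero, and \eqref{eq:hom} gives $f_j=0$ for $j\ge2$. Thus $I_{y_1}\in\mathcal H$.

Let $f\in\mathbb K(z)$ be the coefficient of $e^0=1$ in $I_{y_1}$. Since $P_{y_1}$ is not constant, \eqref{eq:ode} implies $\partial_zf-b\eta_{y_1}f=-b$. A pole of $f$ in an algebraic closure of $\mathbb K$ would give a pole of higher order on the left, so $f$ is a polynomial. The left side is then zero or has degree at least one, whereas $-b$ is a nonzero constant. This contradiction proves (b) and completes the proof of Theorem \ref{thm:rigid}. \qed

\section{Bounds for general event histories}
\label{app:bounds}

\subsection{Proof of Theorem \ref{thm:add}}

Let $A,B,C,D$ denote the functions $t\mapsto a_t$ at $\x$, $\x+\bm u$, $\x+\bm v$, and $\x+\bm u+\bm v$. The bracket $[\cdot,\cdot]_t$ of two of them is the net benefit for time to first event. It is within $2\rho$ of $N_t$, and hence within $\Delta=2(\delta+\rho)$ of the model value.

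Put $P=A+D$, $U=D-A$, and $E=B+C-A-D$. In
\[
m(t):=[E,P]_t=[B,A]_t+[C,A]_t-[D,B]_t-[D,C]_t
\]
the four model values cancel, so $|m(t)|\le4\Delta$ for $t\le L$. Also $dm=P^2\,d(E/P)$ and $E(0)=0$. Therefore
\[
\frac{E(t)}{P(t)}=\frac{m(t)}{P(t)^2}-\int_0^tm\,d(P^{-2}).
\]
Since $P$ is nonincreasing, $|E(t)|\le8\Delta/P(t)$. Using $|U|\le P$, $|dU|\le-dP$, $P(0)=2$, and $P(L)=2\bar a$, we obtain
\[
|[U,E]_L|=\left|2\int_0^LE\,dU-U(L)E(L)\right|\le16\Delta\log(1/\bar a)+8\Delta.
\]
On the other hand,
\[
[U,E]_L=[D,B]_L+[D,C]_L+[B,A]_L+[C,A]_L-2[D,A]_L,
\]
which is within $6\Delta$ of $2\{\nu(\alpha)+\nu(\gamma)-\nu(\alpha+\gamma)\}$. Combining the two statements gives \eqref{eq:add}. \qed

\subsection{Proof of Theorem \ref{thm:freeze}}

Put $\epsilon=2\{G(-h)+\delta\}$. We may assume $\epsilon<1/2$, since otherwise \eqref{eq:freeze} is trivial. For $q=0,\ldots,Q$, the function $p_q(\x,L)=P\{\ell(L)\le q\mid\x\}$ is continuous and nondecreasing in $L$. Call the index $k$ \emph{active} at $L$ if some $p_q(\x_k,L)$ or $p_q(\x_k+\bm v,L)$ lies in $(\epsilon,1-\epsilon)$.

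If $\bb_L^\top(\x-\x')\ge h$, then
\[
p_q(\x,L)\{1-p_q(\x',L)\}\le H_L(\x',\x)\le\epsilon/2.
\]
The two values of $p_q$ therefore cannot both lie in $(\epsilon,1/2]$ or both lie in $(1/2,1-\epsilon)$. Apply this to the points $\x_k$, and separately to the points $\x_k+\bm v$. At each $L$, at most $4(Q+1)=n/2$ indices are active.

Fix $k$. By monotonicity, its active times form a union of at most $2(Q+1)$ relatively open intervals. Its inactive times thus form at most $2Q+3$ disjoint closed intervals. On each of them, each of the $2(Q+1)$ functions $p_q$ stays in $[0,\epsilon]$ or in $[1-\epsilon,1]$. The increments of one such function over all these intervals total at most $2\epsilon$.

A comparison changes only when a level drops. The oscillation of $H_L(\x_k+\bm v,\x_k)$ over an interval is therefore at most the sum of the increments of these functions. It follows that the image of the inactive times under $L\mapsto G(\bb_L^\top\bm v)$ has Lebesgue measure at most $4(Q+1)\epsilon+2(2Q+3)\delta$.

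This map is continuous and is the same for all $k$. Each of its values lies in at least $n/2$ of the $n$ images. Its range therefore has length at most $8(Q+1)\epsilon+4(2Q+3)\delta$, which proves \eqref{eq:freeze}.

For \eqref{eq:ceiling}, the model makes $b_L$ continuous with limit zero at $L=0$. Suppose that $|b_{L_1}|=B\ge2$, and let $L_0$ be the last earlier time at which $|b_L|=B/2$. With $\w$ fixed, take $z_k=k/(2n)$ and let $\bm v$ increase $z$ by $1/B$. Then \eqref{eq:freeze} applies with $\delta=0$ and $h=B/\{32(Q+1)\}$, and gives
\[
0.1<G(1)-G(1/2)\le16(Q+1)G(-h).
\]
Finally, use $G(-h)\le e^{-h}$ for the logit link and $G(-h)\le e^{-h^2/2}$ for the probit link. \qed

\section{Construction of attainable paths}
\label{app:exist}

We prove Theorem \ref{thm:exist}. Rescale time so that $\tau=1$. Constants $C$ depend only on $G$. The construction adds small loops with prescribed signed areas, a device familiar from nonholonomic control \citep{Brockett1982}. The loops must be chosen so that one event process produces them at all restriction times.

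\subsection{Matching the net benefit}

Near the origin, expand the analytic antisymmetric function
\[
\nu\{\nu^{-1}(\zeta)-\nu^{-1}(\zeta')\}=\sum_{k,j\ge0}c_{kj}\zeta^k\zeta'^j,\qquad|c_{kj}|\le C^{k+j}.
\]
With $c_j(\zeta)=\sum_{k>j}c_{kj}\zeta^k$, this function equals
\begin{equation}
\sum_{j\ge0}\{c_j(\zeta)\zeta'^j-\zeta^jc_j(\zeta')\},\qquad c_0(\zeta)=\zeta.
\label{eq:series}
\end{equation}

Choose a nonzero smooth $f$ with compact support in $(0,1)$ and $\int f=\int yf=0$, and put $g=f'/(2\int f'^2)$. Then $\int g=\int yg=0$ and $[f,g]_1=1$. For $j\ge2$, move $f$ and $g$ to the interval $(1/j,1/(j-1))$ by an increasing affine change of variable, and call the results $f_j$ and $g_j$. The moment conditions and the bracket are preserved, and the $C^2$ norms are at most $Cj^4$.

For $0\le v\le L\le1$ with $L>0$, put $y=v/L$, $\zeta=\nu(\bb_L^\top\x)$, and $P=L\{1-c_1(\zeta)\}/2-e^{2L}\zeta$. Define
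\begin{equation}
V=1-Py-3c_1(\zeta)y(1-y)+\sum_{j\ge2}\{e^{2L}c_j(\zeta)f_j(y)+\zeta^jg_j(y)\}.
\label{eq:V}
\end{equation}
We show below that the series may be differentiated term by term, and that $\mathcal S(L,v\mid\x)=e^{-L}V$ equals $P(D>L,T_1>v\mid\x)$ under some law. Since $V=1$ at $v=0$, death has the same distribution on $[0,1]$ for all $\x$. Thus $N_L=e^{-2L}[V,V']_1$, where the bracket is taken in $y$ and primes now denote evaluation at $\x'$.

We have $[y,1]_1=1$, $[y(1-y),1]_1=0$, and $[y(1-y),y]_1=-1/3$. The polynomial parts of $V$ and $V'$ therefore have bracket
\[
\{1-c_1(\zeta)\}P'-P\{1-c_1(\zeta')\}=e^{2L}\{\zeta-\zeta'+c_1(\zeta)\zeta'-\zeta c_1(\zeta')\}.
\]
By integration by parts and the moment conditions, $f_j$ and $g_j$ have zero bracket with every quadratic polynomial. Terms with different $j$ have disjoint supports, and the $j$th terms contribute $e^{2L}\{c_j(\zeta)\zeta'^j-\zeta^jc_j(\zeta')\}$. By \eqref{eq:series}, $N_L=\nu\{\bb_L^\top(\x-\x')\}$, which is \eqref{eq:pim}.

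\subsection{Existence of the event process}

Because $\zeta=0$ at $L=0$ and $|\dot\zeta|+|\ddot\zeta|\le C\kappa$, the ratio $\vartheta=\zeta/L$ satisfies $|\vartheta|+|\dot\vartheta|\le C\kappa$. Write $V=1-v/2+R$. Then $R$ is $v\{c_1(\zeta)/2+e^{2L}\vartheta\}$ plus the terms of \eqref{eq:V} of the form $A(L)h(v/L)$, where $h$ is $y(1-y)$, $f_j$, or $g_j$. Give the first of these the index $j=1$.

Each $A$ vanishes to at least second order in $\zeta$. For small $\kappa$, the bound on $c_{kj}$ gives $|A|\le(C\kappa)^jL^2$ and $|\dot A|\le(C\kappa)^jL$. The derivatives of $A(L)h(v/L)$ are
\[
\partial_v=\frac{Ah'}L,\qquad\partial_L=\dot Ah-\frac{Ayh'}L,\qquad\partial_L\partial_v=\frac{\dot Ah'}L-\frac{A(h'+yh'')}{L^2},
\]
where $h'$ and $h''$ are derivatives of $h$. Each is at most $Cj^4(C\kappa)^j$ in absolute value. The series and these derivatives converge uniformly, and
\[
|R|+|\partial_vR|+|\partial_LR|+|\partial_L\partial_vR|\le C\kappa.
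\]

Let $\mathcal S_L$, $\mathcal S_v$, and $\mathcal S_{Lv}$ denote partial derivatives. If $\kappa_0$ is small, then $\mathcal S$, $-\mathcal S_L$, $-\mathcal S_v$, and $\mathcal S_{Lv}$ are bounded above and bounded away from zero, as they are for $e^{-L}(1-v/2)$. Define the intensities of the nonfatal event, of death without that event, and of death after an event at $v$ by
\[
\lambda^{01}(u)=-\frac{\mathcal S_v(u,u)}{\mathcal S(u,u)},\qquad
\lambda^{02}(u)=-\frac{\mathcal S_L(u,u)}{\mathcal S(u,u)},\qquad
\lambda^{12}(u\mid v)=-\frac{\mathcal S_{Lv}(u,v)}{\mathcal S_v(u,v)}.
\]
Under these intensities, the probability of no event by $u$ is $\mathcal S(u,u)$. The density of a nonfatal event at $v$ followed by survival to $L$ is $-\mathcal S_v(L,v)$. Integration gives $P(D>L,T_1>v\mid\x)=\mathcal S(L,v\mid\x)$, as required.

For the identity link, $c_j=0$ for $j\ge1$. The sum in \eqref{eq:V} then contributes nothing to the bracket and can be deleted. This leaves $V=1-(1/2-e^{2L}\vartheta)v$, so $\lambda^{12}$ does not depend on $v$ and the process is Markov. Its intensities are smooth when $\bb_L$ is smooth. \qed

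\section{A single restriction time}
\label{app:one}

\subsection{Proof of Theorem \ref{thm:copula}}

Fix $\w$ and $\x'=(z',\w)\in\mathcal X$, and let $\gamma_q$ be the coefficient of $z$ in $\bm\gamma_q$. Formula \eqref{eq:copula} defines a distribution at $\x=(z,\w)$ for every real $z$. Each $S_{qL}(v\mid\x)$, and also $a_L(\x)$, has the form
\[
\mathcal C_\theta\{\exp(-h_0e^{\gamma_0z}),\ldots,\exp(-h_Qe^{\gamma_Qz})\},
\]
with $\bm h$ in a fixed cube $[0,M]^{Q+1}$. These values are positive.

Every real $z$ has a complex neighborhood on which these functions are holomorphic and bounded uniformly in $\bm h$. For the Clayton and Frank copulas this follows by compactness, because their formulas are jointly analytic in $(\bm h,z)$ near $[0,M]^{Q+1}\times\R$. For the Gumbel copula the function is $\exp\{-(\sum_qh_q^\theta e^{\theta\gamma_qz})^{1/\theta}\}$. On the strip $\max_q\theta|\gamma_q\operatorname{Im}z|<\pi/2$, the sum has positive real part unless $\bm h=\bm0$. The function is therefore holomorphic there and bounded by one.

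By \eqref{eq:H}, $z\mapsto H_L(\x,\x')$ is real analytic on $\R$, and so is $G\{b_L(z-z')\}$. They agree on $\mathcal Z$ and hence everywhere. Equation \eqref{eq:H} also gives $H_L(\x,\x')\le1-a_L(\x')/2<1$ for all real $z$. Since $\sup G\ge1$, it follows that $b_L=0$, and $H_L(\x,\x')=1/2$ for all real $z$.

Suppose that some $q$ has $\gamma_q\ne0$ and $\Lambda_{0q}(L)>0$, and take the smallest such $q$. For $r<q$, the function $S_{rL}$ does not depend on $z$. These terms of \eqref{eq:H} add to $(1-\sigma^2)/2$, where $\sigma=S_{qL}(0\mid\x')>0$.

Let $\gamma_qz\to\infty$. A copula is bounded by each of its arguments, so $S_{qL}(v\mid\x)\to0$ whenever $\Lambda_{0q}(v)>0$. The remaining values of $v$ have no mass under $dS_{qL}(\cdot\mid\x')$. The later integrands and $a_L(\x)$ are bounded by $S_{qL}(L\mid\x)$, which tends to zero. Hence $H_L(\x,\x')\to(1-\sigma^2)/2<1/2$, a contradiction. \qed

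\subsection{Proof of Proposition \ref{prop:law}}

An event-free individual never loses, so $a_L(\x)/2\le H_L(\x,\x')$ for every $\x'$. Taking the infimum over $\x'$ proves (a).

For (b), note that $\lambda\ge1\ge c$ and that the required value of $H_L$ is $\lambda'/(\lambda+\lambda')$. Among pairs decided on a component $q<Q$, proportional hazards give exactly this fraction of wins. It remains to check pairs that reach component $Q$. If both individuals have that event, the first wins with probability $\lambda'/(\lambda+\lambda')$. The conditional index among pairs reaching component $Q$ is therefore
\[
\frac{2c(\lambda'-c)+2c^2+(\lambda-c)(\lambda'-c)\lambda'/(\lambda+\lambda')}{(\lambda+c)(\lambda'+c)}=\frac{\lambda'}{\lambda+\lambda'},
\]
because $(\lambda-c)(\lambda'-c)=(\lambda+c)(\lambda'+c)-2c(\lambda+\lambda')$. If $c=1$ and every $\Lambda_q$ is zero, then $a_L(\x)=2/(1+\lambda)=2G(\bb_L^\top\x-\eta^*)$. \qed

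\end{document}
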